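# When Do Shared Neighbors Imply Shared Atoms? A Sharp Threshold for Platonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of atomic features, combined with the platonic representation hypothesis, predicts that different models share individual features. The most robust evidence for that hypothesis, however, shows only that models agree on some nearest neighbors. We ask how much agreement on neighbors forces agreement on atoms. We consider two models that each activate a uniformly random set of $k$ out of $M$ atoms, with arbitrary dependence between the models, and we call two inputs neighbors if they share at least $r$ atoms. For large $k$, and $M$ at least a fixed polynomial in $k$, there is a sharp threshold at $r/(2k-r)$, the Jaccard similarity of neighboring inputs. If the fraction of common neighbors exceeds the threshold by a constant, then a constant fraction of atoms have a correlated partner in the other model. At the threshold, almost no atoms need be shared, even when 99% of neighbors are. For small $r$, the alignment score is asymptotically a lower bound on the mean best-match correlation. An analogous bound holds when atoms have unequal prevalences.

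## 1. Introduction

Two language models can be compared through their geometry or through their features. A geometric comparison asks whether the same inputs are close together in both models. A feature comparison trains a sparse autoencoder (SAE) on each model and asks whether each feature of one has a correlated partner in the other.

Peng et al. (2026a) connect the two. In their theory, a representation is a sparse combination of *atomic* features, and SAEs recover the prevalent atoms. Adding the platonic representation hypothesis (Huh et al., 2024), they predict *platonicity*: dictionaries trained on different models should have many features in common. They find empirical support for this by computing best-match Pearson correlations.

One step of this prediction is unproved. SAEs recover the atoms of each model, but why should similar models have the same atoms? If two representations coincide up to rotation, this follows from uniqueness of the dictionary (Peng et al., 2026b). The evidence for similarity is much weaker than that. Huh et al. measure the fraction of nearest neighbors that two models have in common. Gröger et al. (2026) find that, after calibration, cross-modal agreement on neighbors survives while agreement in global measures and in distances largely does not. Bangachev et al. (2026) explain such alignment through sparse linear features. We know of no result that passes in the other direction, from partial agreement on neighbors to shared atoms.

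Here we determine when this inference is valid in a basic atomic model. The answer is a **threshold principle**: alignment certifies shared atoms when it exceeds the Jaccard similarity between an input and its neighbors, and not otherwise.

### 1.1. Deriving Platonicity from Neighborhoods

Write $\alpha_r$ for the fraction of common neighbors, where neighbors share at least $r$ of their $k$ atoms. Write $\Pi$ for the mean best-match correlation between the atoms of the two models. We prove four results, stated here without error terms.

**Alignment without platonicity.** One pair of models has $\alpha_r\ge r/(2k-r)$ for every $r$, and yet $\Pi\le 1/k$.

**An explicit bound.** Every pair of models satisfies $1-\Pi\le\frac{k-1}{k-r}(1-\alpha_r)$. For $r\ll k$, this reads $\Pi\ge\alpha_r$.

**A sharp threshold.** If $\alpha_r\ge r/(2k-r)+\varepsilon$, then $\Pi\ge c(\varepsilon)>0$, independently of $k$, $r$ and $M$.

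**Unequal prevalences.** For fixed $r$, an analog of the explicit bound holds when prevalences vary by a bounded factor and the models differ in size and sparsity.

### 1.2. Overview of Proofs

Alignment means that $r$ atoms of the first model often predict $r$ atoms of the second. It does not say which atom corresponds to which. Because atoms are rare, however, $r$ atoms cannot predict more than $r$ atoms. Applying this to a union of two predictive sets shows that their intersection is also predictive.

The predictive subsets of an input therefore have a common core. If single atoms predict nothing, two neighbors stay neighbors essentially only when they have the same core. Each input must then select part of itself, without seeing the other, so that the selections agree. This is the correlated sampling problem, whose value is the Jaccard similarity (Broder, 1997; Bavarian et al., 2020).

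### 1.3. Discussion

**Contribution to the theory of representations.** Bijections of $k$-sets with perfect alignment are automorphisms of a merged Johnson graph, and for large $M$ they only relabel atoms (Jones, 2005). We treat partial alignment and arbitrary couplings.

The closest work on partial agreement is direct product testing (Dinur and Goldenberg, 2008; Impagliazzo et al., 2012). There, each $k$-set assigns a value to each of its elements, so the correspondence between inputs and outputs is given. Here it must be found. Those theorems conclude agreement with a global assignment, whereas ours concern individual correlations and identify the exact threshold. Our negative example adapts an idea of Dinur and Goldenberg, in which a small part of each set determines how the rest is encoded.

**Contribution to the comparison of models.** An alignment score should be read relative to the scale of its neighborhoods. A moderate score on coarse neighborhoods can certify shared features when a very high score on fine neighborhoods does not.

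## 2. Deriving Platonicity from the Atomic Theory

**Formalizing two atomic models.** The two models represent a random input as

$$x=\sum_{i\in S}a_i,\qquad y=\sum_{j\in T}b_j .$$

Each of $S$ and $T$ is uniform over the $k$-subsets of $[M]$, where $2\le k<M$. Their joint distribution is arbitrary.

Within each model, atoms are unit vectors whose pairwise inner products have magnitude below $1/(2k^2)$. This allows superposition, since dimension $O(k^4\log M)$ suffices. For a second input, $\langle x,x'\rangle$ differs from $|S\cap S'|$ by less than $1/2$, so ranking by inner product ranks by overlap.

For independent inputs $(S,T)$ and $(S',T')$, define the *alignment at order $r$* by

$$\alpha_r:=\Pr\big(|T\cap T'|\ge r\ \big|\ |S\cap S'|\ge r\big).$$

This is the large-sample limit of the mutual nearest-neighbor score of Huh et al. (2024), when each neighborhood contains a fraction $\Pr(|S\cap S'|\ge r)$ of the sample. Larger $r$ means smaller neighborhoods.

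Define the *platonicity* by

$$\Pi:=\frac1M\sum_{i=1}^M\max_j\ \mathrm{Corr}\big(\mathbf 1[i\in S],\mathbf 1[j\in T]\big).$$

This is the mean of the statistic used by Peng et al. (2026a), evaluated on the true atoms. With $p=k/M$,

$$\mathrm{Corr}\big(\mathbf 1[i\in S],\mathbf 1[j\in T]\big)=\frac{\Pr(j\in T\mid i\in S)-p}{1-p}.\tag{1}$$

Our error terms use $\gamma:=(k^4/M)^{1/9}$.

### 2.1. Shared Neighbors without Shared Atoms

**Theorem 2.1** (Alignment without platonicity). *There is a pair of models such that*

$$\alpha_r\ge\frac{r}{2k-r}\quad\text{for all }1\le r\le k,\qquad\text{and}\qquad \Pi\le\frac1k+\frac{2k^2}{M}.$$

In the construction, the second model keeps one "topic" atom of each input and relabels the others in a way that depends on the topic. Taking $k=200$, $r=199$ and $M$ large gives alignment above $99\%$ with platonicity about $0.005$. The proof is in Section A.

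### 2.2. Shared Atoms from Shared Neighbors

**Theorem 2.2** (Explicit bound). *There is an absolute constant $C$ such that, for every pair of models and all $1\le s\le r<k$,*

$$\max\left\{\frac{1-\Pi}{k-1},\ \frac{1-\alpha_s}{k-s}\right\}\le\frac{1-\alpha_r+Cr\gamma}{k-r}.$$

When $r/k$ and $r\gamma$ tend to zero, this gives $\Pi\ge\alpha_r-o(1)$. That bound is attained whenever the alignment is the reciprocal of an integer $h$. To see this, let $T$ be one of $h$ cyclic shifts of $S$, chosen uniformly and independently of $S$. Two inputs receive the same shift with probability $1/h$, so $\alpha_r\ge1/h$, while (1) gives $\Pi\le1/h$.

Theorem 2.2 is informative only above $\alpha_r\approx r/k$, while Theorem 2.1 reaches only $r/(2k-r)$. Our main result closes this gap.

**Theorem 2.3** (Sharp threshold). *For every $\varepsilon>0$ there are $c,C>0$ with the following property. If $k\ge C$, $M\ge Ck^{13}$ and $1\le r<k$, then every pair of models satisfies*

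$$\alpha_r\ge\frac{r}{2k-r}+\varepsilon\quad\Longrightarrow\quad\Pi\ge c .$$

In particular, at least a fraction $c/2$ of the atoms have a partner with correlation at least $c/2$. By Theorem 2.1, the conclusion fails for $\varepsilon=0$. We prove Theorems 2.2 and 2.3 in Sections C and D, using the lemmas of Section B.

These results idealize practice in three ways. Active coefficients all equal one. Supports are uniform, which we relax in Section 3. Finally, the results are asymptotic: the error $Cr\gamma$ is not small at current SAE sizes, and our proof gives a very small $c(\varepsilon)$.

### 2.3. Testable Predictions

The theorems suggest two predictions for trained models, which we have not tested.

> (Certification) When neighbors share a small fraction of their active features, the mean best-match correlation between two well-recovered dictionaries is at least about the mutual nearest-neighbor score.

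> (Monotonicity) As neighborhoods shrink, the ratio $(1-\alpha_r)/(k-r)$ does not decrease. Alignment may fall quickly at finer scales, but it can rise only slowly.

## 3. Unequal Prevalences

Differences in prevalence are central to the atomic theory. We now fix $L\ge1$ and consider the following *weighted model*.

- The support $S$ is a $k$-subset of $[M]$, drawn with probability proportional to $\prod_{i\in S}\lambda_i$, where $\lambda_i\in[1,L]$.
- The support $T$ is a random subset of any finite set of atoms. It satisfies $k/L\le|T|\le Lk$, and $\Pr(Q\subseteq T)\le(Lk/M)^{|Q|}$ for every set $Q$.

The second model can thus have a different dictionary size, variable sparsity and boundedly correlated atoms. The joint distribution is again arbitrary, and $\alpha_r$ is defined by the same formula. Let $\omega_i:=\lambda_i^2/\sum_{i'}\lambda_{i'}^2$, which weights each atom approximately by how often neighbors share it.

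**Theorem 3.1** (Unequal prevalences). *For every $r$ and $L$ there is a constant $C$ such that, in the weighted model,*

$$\sum_{i=1}^M\omega_i\,\max_j\Pr(j\in T\mid i\in S)\ \ge\ \alpha_r-C\big(k^{-1/2}+\gamma\big).$$

For independent models, the left side is at most $Lk/M$. The proof is in Section E.

## 4. Conclusion

We have given conditions under which agreement on nearest neighbors forces two atomic models to share features. For uniform supports, the threshold is the Jaccard similarity of neighboring inputs. On coarse neighborhoods, the alignment score itself bounds feature agreement from below. The exact threshold under heavy-tailed prevalences, hierarchical supports or variable coefficients remains open.

## A. Proof of Theorem 2.1

Given $S$, let $m=\min S$ and set

$$T=\{m\}\cup\{M+1+m-i:\ i\in S\setminus\{m\}\}.$$

The map $i\mapsto M+1+m-i$ reverses $\{m+1,\dots,M\}$. Hence $S\mapsto T$ is a bijection of $k$-sets, and $T$ is uniform.

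If $\min S=\min S'$, then $|T\cap T'|=|S\cap S'|$. Given $|S\cap S'|=h$, the smallest element of $S\cup S'$ lies in $S\cap S'$ with probability $h/(2k-h)$. This is increasing in $h$, so $\alpha_r\ge r/(2k-r)$.

Now condition on $i\in S$. If $j\in T$ and $i\ne\min S$, then $S\setminus\{i\}$ contains one of the following:

- the atom $j$;
- the atom $i+j-M-1$;
- two distinct atoms $m,i'$ with $M+1+m-i'=j$.

The first two events each have probability at most $p$. In the third there are at most $M$ pairs, each present with probability at most $p^2$. Therefore

$$\Pr(j\in T\mid i\in S)\le\Pr(i=\min S\mid i\in S)+2k^2/M .$$

The first term on the right averages to $1/k$ over $i$. By (1), the correlation is at most the left side. ∎

## B. Predicting Sets of Atoms

We treat the uniform model (where $\lambda_i=1$) and the weighted model together. Implicit constants are absolute in the former and depend on $r,L$ in the latter. We may assume that $k^4/M$ is below a small constant, and in the weighted model that $k$ is large, since Theorems 2.2 and 3.1 are otherwise trivial.

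Let $X=(X_1,\dots,X_k)$ list $S$ in a uniformly random order, independent of $T$ given $S$. For $I\subseteq[k]$, write $X_I=\{X_i:i\in I\}$. Conditioning on $X_I$ means conditioning on these entries. Define

$$w(R,Q):=\Pr(Q\subseteq T\mid R\subseteq S),$$

so that $w(X_I,Q)=\Pr(Q\subseteq T\mid X_I)$.

The vector $X$ consists of independent draws from $\mu_i=\lambda_i/\sum_{i'}\lambda_{i'}$, conditioned on being distinct. Even after some draws are fixed at distinct values, a repeat has probability $O(k^2/M)$. So on tuples without repeats, every conditional law of entries has density $1+O(k^2/M)$ relative to independent draws. In particular, for $|R|=s$,

$$\Pr(R\subseteq S)=\big(1+O(k^2/M)\big)\,k(k-1)\cdots(k-s+1)\prod_{i\in R}\mu_i.\tag{2}$$

We use three facts about the models.

**(F1)** *There are $\ell$ and $q$ such that $|T|\le\ell$, and $w(R,Q)\le q^{|Q|-|R|}$ whenever $|Q|>|R|$.*

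This follows from $w(R,Q)\le\Pr(Q\subseteq T)/\Pr(R\subseteq S)$. In the uniform model it holds with $\ell=k$ and $q=k/M$. In the weighted model we use only $|R|\le r+1$, where (2) gives it with $\ell=Lk$ and $q=\Theta(k/M)$. We set $\eta:=q\ell^3=\Theta(k^4/M)$.

**(F2)** *Given $X_{I\cap J}$, the joint law of the entries in $I\setminus J$ and in $J\setminus I$ is at most twice the product of its two marginals.*

This follows from the density estimate.

**(F3)** *Let $j\notin K$, $n=k-|K|$ and $v=w(X_K,W)$. Then*

$$\mathrm{Var}\big(w(X_{K\cup\{j\}},W)\mid X_K\big)\le v(1-v)/n+O(\eta).$$

To see this, fix $X_K$ and let $f=\Pr(W\subseteq T\mid X)$, extended by zero to tuples with repeats. It is a symmetric $[0,1]$-valued function of the other $n$ entries. Under independent draws, the $n$ functions $\mathbb E[f\mid X_j]-\mathbb Ef$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces, and they have equal norms. Each therefore has variance at most $\mathrm{Var}(f)/n\le\mathbb Ef(1-\mathbb Ef)/n$. Returning to distinct draws costs $O(k^2/M)$.

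Call $Q$ *$\theta$-heavy for $I$* if $|Q|=|I|$ and $w(X_I,Q)\ge\theta$. Define

$$\sigma_I:=\max_{Q\subseteq T,\ |Q|=|I|}w(X_I,Q),$$

and let $Q_I$ be the lexicographically first maximizer. Put $\beta(R):=\mathbb E[\sigma_I\mid X_I=R]$ and $\beta_s:=\mathbb E\,\sigma_{[s]}$. Note that

$$\beta(\{i\})\le\max_j\Pr(j\in T\mid i\in S).\tag{3}$$

In the uniform model this maximum is at least $p$ by averaging, so (1) and (3) give $\Pi\ge\beta_1-p$.

**Lemma B.1** (One prediction dominates). *For every $R$ of size $s\ge1$ and every $\theta>0$,*

$$\sum_{|Q|=s}w(R,Q)^2\le\beta(R)+2\sqrt\eta,\qquad\sum_{|Q|=s,\ w(R,Q)<\theta}w(R,Q)^2\le\theta+2\sqrt\eta .$$

*Moreover, $\alpha_r=\mathbb E\,\beta(R)+O(\sqrt\eta)$, where the $r$-set $R$ is drawn with probability proportional to $\Pr(R\subseteq S)^2$. In the uniform model, $\alpha_r=\beta_r+O(\sqrt\eta)$.*

*Proof.* Condition on $X_I=R$ and abbreviate $w(Q)=w(R,Q)$. All sums are over $s$-sets. Let

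$$F=\sum_{Q\subseteq T}w(Q),\qquad D=\mathbb E\sum_{\substack{Q_1,Q_2\subseteq T\\Q_1\ne Q_2}}w(Q_1)w(Q_2).$$

We have $(F-\sigma_I)^2\le F^2-F\sigma_I\le F^2-\sum_{Q\subseteq T}w(Q)^2$. Hence $\mathbb E(F-\sigma_I)\le\sqrt D$.

Let $T_1,T_2$ be independent copies of $T$ under the conditioning, and let $H=|T_1\cap T_2|$. Then $\mathbb E\binom Hs=\sum_Qw(Q)^2=\mathbb EF\le1+\sqrt D$. Grouping pairs by $|Q_1\cup Q_2|=s+j$ and using (F1),

$$D\le\sum_{j=1}^sq^j\sum_{|Q_1\cap Q_2|=s-j}w(Q_1)w(Q_2)\le\sum_{j=1}^sq^j\ell^{2j}\,\mathbb E\binom H{s-j}.$$

The last step counts pairs $Q_1\subseteq T_1$, $Q_2\subseteq T_2$ by first choosing their intersection. Also,

$$\binom H{s-j}\le\binom sj\max\Big\{1,\binom Hs\Big\}\le\ell^j\Big(1+\binom Hs\Big).$$

Thus $D\le(2+\sqrt D)\,\eta/(1-\eta)$. For $\eta\le1/10$ this forces $D<1$, and then $D\le4\eta$. So $\mathbb E(F-\sigma_I)\le2\sqrt\eta$, which gives the first inequality.

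The left side of the second inequality equals $\mathbb E\sum_{Q\subseteq T,\,w(Q)<\theta}w(Q)$. The maximizer contributes at most $\theta$ to this sum, and the other sets contribute at most $F-\sigma_I$.

For the last claim, draw $R$ as stated, and then draw two independent inputs whose supports $S,S'$ contain $R$. Given $R$ and the first input, the probability that $|T\cap T'|\ge r$ lies between $\sigma_I$ and $F$. Its mean is therefore $\mathbb E\beta(R)+O(\sqrt\eta)$.

This law of pairs has density proportional to $\binom{|S\cap S'|}r$ relative to independent inputs. The law defining $\alpha_r$ has density proportional to $\mathbf 1[|S\cap S'|\ge r]$. The two agree conditional on $|S\cap S'|=r$. A larger overlap has probability $O(k^2/M)$ under the first law, and no more under the second. Their total variation distance is thus $O(k^2/M)$. ∎

**Lemma B.2** (Unions). *Suppose $5q<\theta^2\le1$. At most $2/\theta$ sets are $\theta$-heavy for a given $I$. For fixed $I,J$, the following holds except with probability $4q/\theta^2$: whenever $Q,Q'\subseteq T$ are $\theta$-heavy for $I,J$ respectively, $|Q\cup Q'|\le|I\cup J|$. If $J\subseteq I$, this means $Q'\subseteq Q$.*

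*Proof.* Given $X_I$, two distinct heavy sets both lie in $T$ with probability at most $q$, by (F1). Suppose there were $h=\lceil2/\theta\rceil\le3/\theta$ heavy sets. By the Bonferroni inequality, one of them would lie in $T$ with probability at least $h\theta-\binom h2q>1$, which is impossible.

Now condition on $X_{I\cup J}$. This determines at most $4/\theta^2$ candidate unions $Q\cup Q'$. By (F1), each candidate larger than $|I\cup J|$ lies in $T$ with probability at most $q$. ∎

**Lemma B.3** (Intersections). *Suppose $K=I\cap J$ is nonempty and $5q<\delta^2\le1$. For every $\theta>0$,*

$$\Pr(\sigma_I\ge\delta,\ \sigma_J\ge\delta,\ \sigma_K<\theta)\le(2\theta+8\sqrt\eta)/\delta^2 .$$

*Proof.* Discard the exceptional event of Lemma B.2 at level $\delta$, which has probability at most $4\sqrt\eta/\delta^2$. On the rest of the event in question, $|Q_I\cap Q_J|\ge|K|$. Choose $W\subseteq Q_I\cap Q_J$ of size $|K|$. Then

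$$w(X_I,W)\ge\delta,\qquad w(X_J,W)\ge\delta,\qquad w(X_K,W)<\theta .$$

Condition on $X_K$ and fix a set $W$. Both $w(X_I,W)$ and $w(X_J,W)$ have mean $w(X_K,W)$. By Markov's inequality and (F2), both are at least $\delta$ with probability at most $2w(X_K,W)^2/\delta^2$. By Lemma B.1, summing over the sets $W$ of size $|K|$ with $w(X_K,W)<\theta$ gives at most $(2\theta+4\sqrt\eta)/\delta^2$. ∎

## C. Proof of Theorem 2.2

We compare consecutive orders. Fix $2\le s\le r$ and set

$$K=[s-1],\qquad n=k-s+1,\qquad\delta=\eta^{1/9},\qquad\theta=\delta^4,\qquad G=\{\sigma_K\ge\theta\}.$$

Then $q/\theta^2\le\delta$ and $\sqrt\eta\le\theta$. Inequalities (4)–(7) below hold in both models.

**When $G$ fails.** Let $Z$ count the $j\in\{s,\dots,k\}$ with $\sigma_{K\cup\{j\}}\ge\delta$. Lemma B.3 gives $\mathbb E[Z(Z-1)\mathbf 1_{G^c}]\le10n^2\delta^2$. Using symmetry among the $n$ choices of $j$, and then $Z\le1+\sqrt{Z(Z-1)}$, we get

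$$\mathbb E[\sigma_{[s]}\mathbf 1_{G^c}]\le\delta+\frac{\mathbb E[Z\mathbf 1_{G^c}]}n\le\frac{\Pr(G^c)}n+O(\delta).\tag{4}$$

**When $G$ holds.** Let $W$ range over the $\theta$-heavy sets for $K$, and define vectors $u,v$ by

$$u_W=w(X_{[s]},W),\qquad v_W=w(X_K,W).$$

By Lemma B.2, outside an event of probability $O(\delta)$, the conditions $G$ and $\sigma_{[s]}\ge\theta$ imply $Q_K\subseteq Q_{[s]}$. In that case $\sigma_{[s]}\le u_{Q_K}$. So outside the exceptional event,

$$\sigma_{[s]}\mathbf 1_G\le\theta+\sum_W\mathbf 1[W\subseteq T]\,u_W.\tag{5}$$

Given $X_{[s]}$, the sum on the right has mean $\|u\|^2$.

Given $X_K$, the vector $u$ has mean $v$ and at most $2/\theta$ coordinates. By (F3),

$$\mathbb E\big[\|u-v\|^2\mid X_K\big]\le\frac{\sum_Wv_W-\|v\|^2}n+O(\delta^5).\tag{6}$$

The Bonferroni inequality with (F1), and Lemma B.1, give respectively

$$\sum_Wv_W\le\Pr(G\mid X_K)+O(\delta),\qquad\|v\|^2\le\beta(X_K)+2\sqrt\eta.\tag{7}$$

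Since $\mathbb E\|u\|^2=\mathbb E\|v\|^2+\mathbb E\|u-v\|^2$, inequalities (5)–(7) yield

$$\mathbb E[\sigma_{[s]}\mathbf 1_G]\le\Big(1-\frac1n\Big)\beta_{s-1}+\frac{\Pr(G)}n+O(\delta).$$

**Combining the cases.** Adding (4) gives $\beta_s\le(1-1/n)\beta_{s-1}+1/n+O(\delta)$. Equivalently,

$$\frac{1-\beta_{s-1}}{k-s+1}\le\frac{1-\beta_s+O(\delta)}{k-s}.$$

In the uniform model $\delta=\gamma$. Chaining these inequalities, each of which adds at most $O(\gamma)/(k-r)$, we obtain

$$\frac{1-\beta_s}{k-s}\le\frac{1-\beta_r+O(r\gamma)}{k-r}\qquad(1\le s\le r).\tag{8}$$

The theorem follows from $\Pi\ge\beta_1-p$ and from Lemma B.1, which replaces $\beta_s,\beta_r$ by $\alpha_s,\alpha_r$ at a cost of $O(\sqrt\eta)$. ∎

## D. Proof of Theorem 2.3

We first need a version of the correlated sampling bound of Bavarian et al. (2020) for sets of fixed size. The idea of sampling both sets from a common pool is theirs.

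A *selection rule* receives $N$ items and picks at most one of them, possibly at random. It is *symmetric* if permuting the items permutes the selection probabilities in the same way.

**Lemma D.1** (Correlated sampling). *Form two lists of length $N$ from $2N-t$ i.i.d. items, with the first $t$ items common to both lists. Apply a symmetric rule independently to each list. The probability $\varphi(t)$ that both pick the same one of the first $t$ positions satisfies*

$$\varphi(t)\le\frac t{2N-t}+6N^{-1/3}.$$

*Proof.* Let $f(Z_1,\dots,Z_N)$ be the probability of picking the first item. Then $\varphi(t)=t\,\mathbb E\big[\mathbb E[f\mid Z_1,\dots,Z_t]^2\big]$, which is nondecreasing in $t$. The function $g(h)=h/(2N-h)$ is $(2/N)$-Lipschitz on $[0,N]$, with $g(N)=1$. The claim is therefore trivial unless $t+N^{2/3}\le N$, which we now assume.

Let $P\ge N$ be the largest integer with $N^2/P\ge t+N^{2/3}$. Draw a pool of $P$ i.i.d. items and two independent uniform $N$-subsets $A,A'$ of $[P]$. Apply the rule to each subset. The same index is picked with probability $\mathbb E\varphi(H)$, where $H=|A\cap A'|$.

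Fix the pool, and let $\pi_1\ge\pi_2\ge\cdots$ be the sorted probabilities with which its indices are picked from $A$. Let $\pi_i^*=\Pr(\min A=i)$, which is also nonincreasing. The sum $\sum_{i\le j}\pi_i$ is at most the probability that $A$ meets a fixed $j$-set, and this equals $\sum_{i\le j}\pi^*_i$. Summation by parts, applied twice, gives

$$\sum_i\pi_i^2\le\sum_i\pi_i\pi_i^*\le\sum_i(\pi_i^*)^2=\Pr(\min A=\min A')=\mathbb Eg(H).$$

Hence $\mathbb E\varphi(H)\le\mathbb Eg(H)$.

The variable $H$ is hypergeometric, with mean in $[t+N^{2/3},\,t+N^{2/3}+1]$ and variance at most $N/4$. So $\Pr(H<t)\le N^{-1/3}/4$ and $\mathbb E|H-t|\le\frac52N^{2/3}$. Therefore

$$\varphi(t)\le\mathbb E\varphi(H)+\Pr(H<t)\le g(t)+6N^{-1/3}.\qquad∎$$

We now prove the theorem. Fix an integer $N$ such that $6N^{-1/3}$ and $2/(\varepsilon N)$ are both at most $\varepsilon/8$. Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$ with $\varepsilon$ fixed, uniformly over the other parameters and the models. In particular, $k\gamma=o(1)$.

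**Step 1: Group the atoms into blocks.** Set

$$b=\Big\lfloor\frac{k-1}N\Big\rfloor,\qquad t=\Big\lfloor\frac{N(r-1)}{k-1}\Big\rfloor,\qquad s=1+tb .$$

Then $0\le r-s\le N+k/N$ and $t/(2N-t)\le r/(2k-r)$. Since $\alpha_r\le1$, the hypothesis implies $k-r\ge\varepsilon k/2$. By (8) and Lemma B.1,

$$\beta_s\ge\alpha_r-\frac{r-s}{k-r}-o(1)\ge\frac t{2N-t}+\frac{7\varepsilon}8-o(1).\tag{9}$$

Choose disjoint blocks $B_1,\dots,B_N\subseteq\{2,\dots,k\}$ of size $b$. For $U\subseteq[N]$, let $I(U)=\{1\}\cup\bigcup_{i\in U}B_i$.

**Step 2: Find a gap.** Let $\tau_0=\varepsilon/8$ and $\tau_{h+1}=\varepsilon\tau_h^2/(16\cdot4^N)$. In any outcome, at most $2^N$ of the disjoint intervals $[\tau_{h+1},\tau_h)$ contain one of the values $\sigma_{I(U)}$. Among the first $\lceil8\cdot2^N/\varepsilon\rceil$ intervals, there is thus one, written $[\theta,\delta)$, with

$$\Pr\big(\sigma_{I(U)}\in[\theta,\delta)\text{ for some }U\big)\le\varepsilon/8 .$$

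Here $\delta\le\varepsilon/8$, and $\delta$ is bounded below by a positive function of $\varepsilon$.

**Step 3: Define the core.** Let $\mathcal F=\{U\subseteq[N]:\sigma_{I(U)}\ge\delta\}$. Call $(X,T)$ *regular* if all of the following hold.

1. The family $\mathcal F$ is closed under intersection.
2. Whenever $V\subseteq U$ and $Q,Q'\subseteq T$ are $\delta$-heavy for $I(V),I(U)$ respectively, we have $Q\subseteq Q'$.
3. The empty set is not in $\mathcal F$.

By Step 2 and Lemma B.3, condition 1 fails with probability at most $\varepsilon/8+4^N\cdot2\theta/\delta^2+o(1)=\varepsilon/4+o(1)$. By Lemma B.2, condition 2 fails with probability $o(1)$. Since $I(\emptyset)=\{1\}$, condition 3 fails with probability at most $\beta_1/\delta$.

If $(X,T)$ is regular and $\mathcal F$ is nonempty, then $\mathcal F$ has a smallest member, and this member is nonempty. Call it the *core*. The *pivot* is the index $i$ in the core for which $X_{B_i}$ contains the smallest atom. In all other cases there is no pivot.

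**Step 4: Aligned neighbors have the same pivot.** Let $I=I([t])$, which has size $s$. Draw $(X,T)$ and $(X',T')$ with the same entries in $I$, independently given those entries. Let $E$ be the event that $\sigma_I\ge\delta$ and $Q_I\subseteq T'$. Then

$$\Pr(E)=\mathbb E\big[\sigma_I\mathbf 1[\sigma_I\ge\delta]\big]\ge\beta_s-\delta .$$

Suppose $E$ holds and both inputs are regular. The set $Q_I$ lies in $T\cap T'$ and is $\delta$-heavy for $I$ in both inputs. So $[t]$ belongs to both families $\mathcal F,\mathcal F'$, and both cores are subsets of $[t]$.

For $V\subseteq[t]$, the two inputs have the same $\delta$-heavy sets for $I(V)$. By condition 2, such a set lies in $T$ if and only if it lies in $Q_I$, and likewise for $T'$. Thus $\mathcal F$ and $\mathcal F'$ contain the same subsets of $[t]$. The cores coincide, and so do the pivots. Subtracting the probability that either input is irregular,

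$$\Pr(\text{the pivots are equal and lie in }[t])\ge\beta_s-\frac{5\varepsilon}8-\frac{2\beta_1}\delta-o(1).\tag{10}$$

**Step 5: Apply correlated sampling.** For fixed $X_1$, the conditional law of the pivot given the contents of the $N$ blocks is a selection rule. It is symmetric, because the law of $(X,T)$ is invariant under permuting positions. Extend it to pick nothing when an atom is repeated. Given $X_1$ and the blocks of both inputs, the two pivots are independent applications of this rule.

Replacing $X_1$ and the entries of the $2N-t$ blocks by independent uniform atoms changes their law by $O(k^2/M)$ in total variation. Lemma D.1 therefore bounds the left side of (10) by $t/(2N-t)+\varepsilon/8+o(1)$. Together with (9), this gives

$$2\beta_1/\delta\ge\varepsilon/8-o(1).$$

For large $C$, it follows that $\beta_1\ge\varepsilon\delta/32$ and $\Pi\ge\beta_1-p\ge\varepsilon\delta/64$. The lower bound on $\delta$ from Step 2 completes the proof. ∎

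## E. Proof of Theorem 3.1

Fix $2\le s\le r$ and use the notation of Section C, where now $\delta=O(\gamma)$ and $n=\Theta(k)$. By (4) and (5),

$$\beta(X_{[s]})\le\|u\|^2+\xi$$

for a nonnegative random variable $\xi$ with $\mathbb E\xi=O(1/k+\delta)$. By (6) and (7), we have $\mathbb E\|u-v\|^2=O(1/k+\delta^5)$ and $\|v\|^2\le\beta(X_{[s-1]})+2\sqrt\eta\le2$. Since $\|u\|^2\le\|v\|^2+2\|v\|\|u-v\|+\|u-v\|^2$, it follows that

$$\mathbb E\big(\beta(X_{[s]})-\beta(X_{[s-1]})\big)_+=O(k^{-1/2}+\gamma).\tag{11}$$

Let $Y_1,\dots,Y_r$ be independent draws from $\omega$, conditioned on being distinct. By (2), the law of $Y_{[r]}$ is within $O(k^2/M)$ in total variation of the law of $R$ in Lemma B.1. Hence $\alpha_r=\mathbb E\beta(Y_{[r]})+O(\gamma)$.

Since $\omega_i\le L\mu_i$, the law of $(Y_1,\dots,Y_s)$ is at most a constant times that of $(X_1,\dots,X_s)$. So (11) also holds with $Y$ in place of $X$. Summing over $s=2,\dots,r$ gives

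$$\alpha_r\le\mathbb E\beta(\{Y_1\})+O(k^{-1/2}+\gamma).$$

The law of $Y_1$ is within $O(1/M)$ of $\omega$, and the theorem follows from (3). ∎
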